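# Doubly Logarithmic Capacity for Online Learning under Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction with expert advice when feedback is delayed and at most $C$ rounds can be tracked at once. In the most restrictive version of this model, due to Ryabchenko, Attias and Roy, delays are not announced and a tracked round cannot be dropped. With $T$ rounds and total delay $D=T$, their regret bound is $T^{2/3}$ at constant capacity, and it reaches $\sqrt T$ only when $C$ is of order $\sqrt T$.

We determine how much capacity is needed. For any fixed number of experts and $T\le D\le T^{2-\Omega(1)}$, a capacity of $\Theta(\log\log T)$ is necessary and sufficient to attain the unconstrained rate $\sqrt{T+D}$ up to polylogarithmic factors. At constant capacity and $D=T$, the exponent of the minimax regret approaches $1/2$ exponentially fast in $C$. Our schedule is explicit, while the rule that chooses actions comes from minimax duality. The result depends on the adversary being oblivious: against one that sees past admissions, $\Omega(\log T/\log\log T)$ slots are necessary.

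## 1. Introduction

Learning systems often wait for the outcomes of their decisions, and waiting consumes resources. A trial can follow only so many patients, and a platform can keep only so many sessions open. Ryabchenko et al. (2025) model this with a fixed number of tracking slots. Each round then involves two decisions:

1. *Prediction:* the learner chooses an expert and incurs its loss.
2. *Admission:* the learner decides whether to spend a slot on waiting for this round's feedback.

When delays are hidden and admissions are final, two difficulties arise:

- **Blocking.** Frequent admission soon fills every slot with a slow round.
- **Selective blindness.** The rounds that matter may be exactly those that follow slow rounds, so the feedback received is not representative.

Chen et al. (2025) face a related problem in LLM serving, where jobs of unknown length share a bounded memory. Their algorithm makes no reservation for the worst case. It runs under an optimistic assumption, cancels upon overflow, and keeps the lower bound that the cancelled run has certified. Our method has a loosely similar pattern. Since slots cannot be cancelled here, we cancel *estimates*. An estimate is kept on the optimistic assumption that little happens in its time interval. When its energy overflows, estimates on shorter intervals take over. The energy already observed is a certified lower bound on a profit that the learner can collect, and this profit pays for the estimation error.

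### 1.1. Main Contribution

**A lower bound for every algorithm.** Section 3 shows that, for fixed $C$ and $D=T$, the regret is $\Omega(T^{(1+3^{-C})/2})$. No constant capacity attains the unconstrained rate.

**The algorithm $\mathcal A_{\rm tree}$ and its regret.** Section 4 shows that, for two experts, $3g$ slots give regret
$$O\big(T^{\varepsilon_g}\sqrt{T+D}\,\log^{13}T\big),\qquad \varepsilon_g=\frac{1}{(4/3)^g-1}.$$
At $D=T$, this lowers the sufficient capacity from order $\sqrt T$ to order $\log\log T$, at a polylogarithmic cost in regret. The lower bound matches this order.

**Extensions.** Section 5 handles $K$ experts with an extra factor $\lceil\log_2K\rceil$ in capacity and regret. It also shows that an adversary who sees past admissions forces almost exponentially more slots.

### 1.2. Other Related Work

**Capacity-constrained learning.** Ryabchenko et al. (2025) obtain near-optimal regret for $C=\Omega(\log T)$ when delays are announced or tracked rounds can be dropped, and they leave the small-capacity regime open. Their bounds for our setting are reviewed in Section 3.1. Ryabchenko et al. (2026) treat convex losses when expirations of untracked rounds are reported. They also discuss variants without preemption or reports, but their stated rates assume $C=\Omega(\log T)$. Xiang et al. (2026) study bandit optimization with such reports. The preprint arXiv:2612.47656 uses one slot for expert feedback, and needs duration reports or expiry notices for declined rounds. We assume none of these aids.

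**Techniques.** Our cancellation of estimates resembles the cancellation of jobs in Chen et al. (2025). Our telescoping over scales follows multilevel estimation (Giles 2008, Rhee and Glynn 2015). The occupancy analysis resembles the layered induction of Azar et al. (1999). One of our bettors is a form of prediction without loss (Kapralov and Panigrahy 2011). Bounding adversarial regret through a Bayesian learner follows Russo and Van Roy (2016) and Bubeck et al. (2015). The testing step in our lower bounds is that of label-efficient prediction (Cesa-Bianchi et al. 2005).

## 2. Problem Settings

We use the full-information, non-clairvoyant, non-preemptive game of Ryabchenko et al. (2025).

**Losses and delays.** Before play, an adversary fixes losses $\ell_t\in[0,1]^K$ and integer delays $0\le d_t\le T$ for $t\in[T]$, with $\sum_td_t\le D$. As in that paper's treatment of this game, the learner knows $K,C,T$ and $D$. We assume $K,T\ge2$.

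**Tracking.** In round $t$, the learner picks an expert $i_t$. If one of its $C$ slots is empty, it may *admit* round $t$, without seeing $d_t$. An admitted round holds its slot until the end of round $t+d_t$, when $(t,\ell_t)$ is revealed. Nothing is ever revealed about other rounds.

**Evaluation metric.** The regret is $\mathbb E\sum_t\ell_t(i_t)-\min_i\sum_t\ell_t(i)$. Its minimax value is denoted $\mathfrak R_{K,C}(T,D)$. In the proofs, $O(\cdot)$ hides only absolute constants.

## 3. Benchmarks

### 3.1. Review of Known Guarantees

With unlimited capacity, the optimal regret is of order $\sqrt{(T+D)\log K}$ (Weinberger and Ordentlich 2002, Joulani et al. 2016). For our game, Ryabchenko et al. (2025, Table 4) prove
$$\mathfrak R_{K,C}(T,D)=O\left(\Big(\frac{T(T+D)\log K}{C}\Big)^{1/3}+\sqrt{(T+D)\log K}\right).$$
Given a bound $d_{\max}$ on individual delays, they can replace the first term by $\sqrt{Td_{\max}\log K/C}$. This does not help when a single delay can be of order $T$.

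### 3.2. A Lower Bound for Every Algorithm

Both of our lower bounds use losses $(b_t,1-b_t)$ with independent bits $b_t$, together with the following standard fact.

**Testing fact.** Change some bits from fair to having mean $1/2+\Delta$, where $|\Delta|\le1/4$. Suppose that in the fair case the learner admits at most $n$ of these rounds in expectation. Then the law of its history changes by at most $|\Delta|\sqrt{4n/3}$ in total variation. This follows from $\mathrm{kl}(\frac12,\frac12+\Delta)\le 8\Delta^2/3$, the chain rule and Pinsker's inequality.

**Theorem 1.** *If $T\le D\le T^2/(C+1)^2$, then*
$$\mathfrak R_{K,C}(T,D)\ \ge\ \frac{\sqrt D}{120(C+1)^2}\Big(\frac{T^2}{D}\Big)^{3^{-C}/2}.$$

*Proof.* By duplicating experts, we may take $K=2$.

First let $D=T$, and fix a learner with worst-case regret $R$. Form $C+1$ consecutive blocks of length $L=\lfloor T/(C+1)^2\rfloor$. For $0\le c\le C$, instance $c$ has fair bits and one *blocker* at an independent uniform position in each of the first $c$ blocks. Blockers have delay $(C+1)L$ and other rounds have delay zero, so the total delay is at most $T$.

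In instance $c$, let $P_c$ be the probability that all $c$ blockers are admitted. Conditionally on this event, let $n_c$ be the expected number of admissions in block $c+1$. An admission is decided before the round's delay has any effect. Therefore
$$P_0=1,\qquad P_{c+1}=P_cn_c/L,\qquad n_C=0.$$

On the same event, some expert is played at least $L/2$ times in block $c+1$ in conditional expectation. Bias that block against this expert by $\Delta=1/(5\sqrt{n_c+1})$. The event keeps its probability. By the testing fact, the expert is still played at least $L/4$ times in conditional expectation, and each play costs $2\Delta$. Hence
$$R\ge \frac{P_cL}{10\sqrt{n_c+1}}.$$

Put $\kappa=10\sqrt2\,R/\sqrt L$ and $z_c=P_c/\kappa$, so that $n_c+1\ge2Lz_c^2$. If $Lz_c^2\ge1$, then $n_c\ge Lz_c^2$ and $z_{c+1}\ge z_c^3$. Since $n_C=0$, there is a first $c\le C$ with $Lz_c^2<1$. At this index, $\kappa^{-3^c}\le z_c<L^{-1/2}$. It follows that
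$$R\ge L^{(1+3^{-C})/2}/15. \tag{1}$$

For general $D$, let $k=\max\{1,\lfloor D/(2T)\rfloor\}\ge D/(4T)$ and $T'=\lfloor T/k\rfloor\ge T^2/D$. Take an instance with horizon and delay budget $T'$, and replace each round by $k$ copies. Deliver the feedback for all copies of round $t$ after the last copy of round $t+d_t$. The total delay is at most $T'$ if $k=1$, and at most $2k^2T'$ otherwise. In both cases it is at most $D$.

A learner for the stretched game yields one for the short game with $1/k$ of its regret: play a uniformly chosen one of its $k$ actions, and admit the round if it admits any copy. Now apply (1) with $L\ge T^2/(2D(C+1)^2)$. $\square$

## 4. A Multiscale Scheduling Algorithm

In this section $K=2$. Pad the horizon so that $T$ is a power of two, and let $H=1+\log_2T$. Let $\sigma$ be the least power of two with $\sigma^2\ge T+D$. We assume $2\sigma\le T$, since otherwise every learner has regret below $2\sigma$.

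A *window* is a dyadic subinterval of $[T]$ of length at least $2\sigma$. There are fewer than $T/\sigma$ windows, of at most $H$ different lengths. Write $s(I)$ for the first round of an interval $I$. Order the windows by first round, breaking ties in a fixed way.

The schedule has two components.

1. *Samplers and experiments.* A **sampler** on a dyadic interval $v$ with $|v|\ge\sigma$ owns one initially empty slot. In each round $t\in v$ it tosses an independent coin $\xi_t$ with success probability $p_v=|v|/\sigma^2\le1$. It admits $t$ if $\xi_t=1$ and its slot is empty. The **experiment** on a window $w$ consists of three independent samplers, one on $w$ and one on each half of $w$.

2. *Lotteries.* The slots form groups $0,\dots,g-1$ of three slots each. A window is offered the lowest free group $j$, and its experiment is run there with probability
$$\varphi_j=\frac1{8H}\,T^{-\varepsilon(4/3)^j/3},\qquad\text{where }\varepsilon=\varepsilon_g.$$

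> **Algorithm $\mathcal A_{\rm tree}$.** For $t=1,\dots,T$:
>
> 1. For each window $w$ with $s(w)=t$, in order, let $J_w$ be the lowest free group. With probability $\varphi_{J_w}$, start the experiment on $w$ in that group. If no group is free, give up and play arbitrarily from now on.
> 2. Choose an expert by the action rule of Section 4.1, Part 2.
> 3. Let each running sampler decide whether to admit $t$.
> 4. Receive feedback. Free each group whose window has ended and whose slots are empty.

Admissions depend on neither losses nor actions. If several samplers admit the same round, fewer real slots are needed.

**Theorem 2.** *For every integer $g\ge1$, there is an action rule with which $\mathcal A_{\rm tree}$ uses at most $3g$ slots and has regret $O(H^{13}T^{\varepsilon_g}\sqrt{T+D})$.*

Taking $g=\lceil\log_{4/3}H\rceil$ makes $T^{\varepsilon_g}\le2$.

### 4.1. Regret Bound of $\mathcal A_{\rm tree}$

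Part 1 relates the unknown losses to observable quantities. Part 2 turns these relations into a regret bound. The lemmas are proved in the appendix.

Call the experts $0$ and $1$. Let $y_t=\ell_t(0)-\ell_t(1)$, and let $x_t$ be the probability of playing expert $1$. The regret against $\theta\in\{0,1\}$ is $\mathbb E\sum_t(\theta-x_t)y_t$. We make three simplifications.

- Round each $y_t$ independently and without bias to $\pm1$. Since $x_t$ does not depend on the rounding of $y_t$, expected regret is unchanged.
- Replace $y_t$ by $0$ whenever $d_t>\sigma$. This changes the regret by at most $D/\sigma\le\sigma$. The value of each admitted round is now known within $\sigma$ rounds.
- Analyze an idealized schedule that never gives up. When no group is free, it sets $J_w=g$ and runs the experiment on extra slots with probability $\varphi_g$.

**Part 1: Certify the energy of a fixed instance.**

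Fix $(y,d)$. Let $\pi_w=\varphi_{J_w}$, and let $Z_w$ indicate that the experiment on $w$ is run.

**Lemma 1.** *For every window, $\mathbb P(J_w=g)\le1/T$ and $\mathbb E\,\pi_w^{-3}\le2(8H)^3T^\varepsilon$.*

The real and idealized schedules thus differ with probability at most $1/\sigma$, which costs at most $T/\sigma\le\sigma$.

For $z\in\mathbb R^T$, write $z(I)=\sum_{t\in I}z_t$, and let $z^{\le t}$ be $z$ with its later coordinates set to zero. Define the **energy**
$$\|z\|^2=\sum_{I\text{ dyadic}}z(I)^2 .$$
This is a squared Hilbert norm, in which each coordinate vector $e_t$ satisfies $\|e_t\|^2=H$.

Draw sampler coins for every experiment, whether or not it is run. For a sampler on $v$, define its estimate by
$$z_t=c_t\,\xi_t\,y_t/p_v\quad(t\in v),$$
and $z_t=0$ outside $v$. Here $c_t=1$ if the slot is empty at the start of round $t$ and the estimate has not been cancelled, and $c_t=0$ otherwise. The estimate **overflows** in the first round $t$ with
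$$\|z^{\le t}\|\ge12H^{3/2}\sigma,$$
and it is cancelled from round $t+1$ on. Cancellation does not affect admissions. The learner knows $c_t$ for a running sampler, because an empty slot means that all its earlier samples have arrived.

In the experiment on $w$, let $(c^+,z^+)$ refer to the sampler on $w$, and let $(c^-,z^-)$ concatenate the samplers on the two halves. Set
$$\hat y^w_t=z_t^-(1-c_t^+)-z_t^+(1-c_t^-).$$
Given the past, $\hat y_t^w$ has mean $(c_t^--c_t^+)y_t$. It vanishes whenever $c_t^-=c_t^+$. With $B=51H^{3/2}\sigma$, define
$$\tilde y^w=\hat y^w\,\mathbf 1\{\|\hat y^w\|\le B\},\qquad \bar y^w=\mathbb E\tilde y^w,\qquad \hat a_w=\|\tilde y^w\|^2,\qquad a_w=\mathbb E\hat a_w .$$
The quantities $\bar y^w$ and $a_w$ depend only on the instance. By Jensen's inequality, $\|\bar y^w\|^2\le a_w\le B^2$.

**Lemma 2 (Decomposition).** *We have $y=y^{\rm top}+\sum_w\bar y^w+y^{\rm rem}$, where $\|y^{\rm top}\|\le B$ and $\sum_t|y_t^{\rm rem}|\le3\sigma$.*

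The total energy $\sum_wa_w$ can be far larger than $\sigma^2$, so it cannot simply be treated as noise. The next lemma converts observed energy into profit.

**Lemma 3 (Profit).** *For each window $w$ there are stakes $u_t^w\in[-1,1]$ and gains $G^w_t$ for $t\in w$, and a random fee $\psi_w\ge0$, with the following properties.*

*(a) The stake $u^w_t$ is computable from the experiment's observations before round $t$, and $u^w_{s(w)}=0$. Given all coins of earlier rounds, $G_t^w$ has mean $u_t^wy_t$.*

*(b) Every prefix sum of $G^w$ is at least $-\psi_w$, and*
$$\sum_{t\in w}G_t^w\ge\frac{\hat a_w}{1008H^4\sigma}-\psi_w .$$

*(c) $\sum_w\mathbb E\psi_w\le6H\sigma$.*

Only experiments that are run yield profit. We therefore need their energy to keep pace with the total energy at all times. Add a dummy first window with $a=\hat a=B^2$ and $Z=\pi=1$. Define
$$q_w=a_w+Z_w\hat a_w/\pi_w^2,\qquad Q_w=\sum_{v\preceq w}q_v,\qquad N_w=\sum_{v\preceq w}Z_v\hat a_v .$$
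The dummy is included only in cumulative sums of this kind.

**Lemma 4 (Certified lower bound).** *There is a random variable $\Gamma$ such that $Q_w\le\Gamma N_w$ for all $w$ simultaneously, and $\|\Gamma\|_{L^{18/17}}=O(H^4T^\varepsilon)$.*

**Part 2: Bound the Bayesian regret.**

There are finitely many triples $(y,d,\theta)$ and finit ely many histories. An action rule assigns a number in $[0,1]$ to each history. Because the schedule is fixed, expected regret is affine in the rule. We use a rule that minimizes the worst-case regret, which is the solution of a finite linear program. By the minimax theorem, it suffices to find a good rule for each prior on $(y,d,\theta)$.

Fix a prior, and let $\mathcal F_t$ be the learner's history before round $t$. For $t>T$, let $\mathcal F_t$ also reveal $(y,d,\theta)$. Set
$$m_t=\mathbb E[\theta\mid\mathcal F_t],\qquad r_t=\min\{m_t,1-m_t\}.$$
Let $\tau_w$ be the first round $t\in w$ with $r_t<r_{s(w)}/2$, or the round after $w$ if there is none. We play
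$$x_t=m_t+\frac1{2H}\sum_{w\ni t}Z_w\,r_{s(w)}\,\mathbf 1\{t<\tau_w\}\,u_t^w .$$
This is $\mathcal F_t$-measurable by Lemma 3(a). It lies in $[0,1]$ because $|x_t-m_t|\le r_t$. Define
$$\Pi=\mathbb E\sum_wr_{s(w)}Z_w\hat a_w\mathbf 1\{\tau_w\notin w\}.$$
By Lemma 3,
$$\mathbb E\sum_t(\theta-x_t)y_t\le \mathbb E\sum_t(\theta-m_t)y_t-\frac{\Pi}{2016H^5\sigma}+3\sigma. \tag{2}$$
We bound the first term on the right in three steps.

*Step 1: Express it through movements of the posterior.* Let $f(w)=s(w)+|w|+\sigma$. By our treatment of long delays, $Z_w\tilde y^w$ and $\pi_w$ are $\mathcal F_{f(w)}$-measurable. Put $\Delta_w=m_{f(w)}-m_{s(w)}$. Conditioning first on the instance and the coins of earlier windows, and then on $\mathcal F_{f(w)}$, gives
$$\mathbb E\big[(\theta-m_{s(w)})\,\bar y^w(w)\big]=\mathbb E\Big[(\theta-m_{s(w)})\frac{Z_w\tilde y^w(w)}{\pi_w}\Big]=\mathbb E\Big[\Delta_w\frac{Z_w\tilde y^w(w)}{\pi_w}\Big]. \tag{3}$$

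For a dyadic interval $I$ of length at least two, let $I'$ be its right half and $\delta_I=m_{s(I')}-m_{s(I)}$. The binary expansion of $t-s(w)$ shows that every vector $z$ satisfies
$$\sum_{t\in w}(m_t-m_{s(w)})z_t=\sum_{I\subseteq w}\delta_I\,z(I'). \tag{4}$$
Define
$$b_w=\Big(\Delta_w^2+\sum_{I\subseteq w}\delta_I^2\Big)^{1/2},\qquad \Lambda_t=\Big(\sum_{w:\,s(w)\ge t}b_w^2\Big)^{1/2}.$$
In Lemma 2, apply (3) and (4) to each $\bar y^w$, and apply (4) with $w=[T]$ to $y^{\rm top}$. By Cauchy–Schwarz,
$$\mathbb E\sum_t(\theta-m_t)y_t\le3\sigma+B(1+\mathbb E\Lambda_1)+\mathbb E\sum_wb_w\sqrt{q_w}. \tag{5}$$

The stakes must shrink when $r_t$ is small. The next lemma shows that the future movement of the posterior shrinks with them.

**Lemma 5.** *The following bounds hold.*

*(a) $\|\Lambda_1\|_{L^{18}}=O(H)$.*

*(b) $\mathbb E[\Lambda_t\mid\mathcal F_t]\le4H^2(r_t+1/T)$.*

*(c) $\mathbb E\sum_wr_{f(w)}Z_w\hat a_w\le2\Pi+48HB^2$.*

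*Step 2: Replace total energy by observed energy.* Since $\varepsilon\le3$, we have $\pi_w\ge\varphi_g\ge T^{-4/3}/(8H)$. Hence
$$\sum_w q_w/Q_w\le\ln\big(\max_wQ_w/(2B^2)\big)=O(H).$$
By Cauchy–Schwarz and Lemma 4,
$$\sum_wb_w\sqrt{q_w}\le O(\sqrt H)\Big(\sum_wb_w^2\,\Gamma N_w\Big)^{1/2}.$$

At most two windows $v$ of each length satisfy $s(v)\le s(w)<f(v)$. So for any $M>0$,
$$\sqrt{\Gamma N_w}\le M\Gamma+\frac{N_w}M\le M\Gamma+\frac{3HB^2}M+\frac1M\sum_{v:\,f(v)\le s(w)}Z_v\hat a_v .$$
The triangle inequality in the Euclidean norm with weights $b_w^2$ now gives
$$\sum_wb_w\sqrt{q_w}\le O(\sqrt H)\left[\Big(M\Gamma+\frac{3HB^2}M\Big)\Lambda_1+\frac1M\sum_vZ_v\hat a_v\Lambda_{f(v)}\right]. \tag{6}$$

*Step 3: Charge the observed energy to the profit.* Hölder's inequality and Lemmas 4 and 5(a) give $\mathbb E[\Gamma\Lambda_1]=O(H^5T^\varepsilon)$. Since $Z_v\hat a_v$ is $\mathcal F_{f(v)}$-measurable, Lemma 5(b) and (c) give
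$$\mathbb E\sum_vZ_v\hat a_v\Lambda_{f(v)}\le4H^2(2\Pi+49HB^2).$$
Substituting into (5) and (6), we obtain, for an absolute constant $c_1$,
$$\mathbb E\sum_t(\theta-m_t)y_t\le O\Big(HB+MH^{11/2}T^\varepsilon+\frac{H^{7/2}B^2}M\Big)+\frac{c_1H^{5/2}}M\,\Pi .$$
Choose $M=2016c_1H^{15/2}\sigma$. The last term then cancels the negative term in (2), and what remains is $O(H^{13}T^\varepsilon\sigma)$. This proves Theorem 2. $\square$

## 5. Extensions: More Experts and Stronger Adversaries

### 5.1. Any Number of Experts

**Theorem 3.** *If $g\ge1$ and $C\ge3g\lceil\log_2K\rceil$, then*
$$\mathfrak R_{K,C}(T,D)=O\big(T^{\varepsilon_g}\sqrt{T+D}\,\log K\,\log^{13}T\big).$$

*Proof.* Place the experts, with repetitions if needed, at the leaves of a binary tree of depth $\lceil\log_2K\rceil$. Each internal node mixes the distributions of its two children by the rule of Theorem 2. Give each level an independent schedule with $3g$ slots. All nodes of a level can share it, since admissions do not depend on losses.

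Condition on the randomness of the lower levels. The losses of a node's two children are then fixed sequences, and they are computable whenever $\ell_t$ is revealed. Theorem 2 therefore bounds the node's regret against either child. Sum along the path to the best expert. $\square$

**Corollary 1.** *Fix $K\ge2$ and $\alpha>0$, and let $T\le D\le T^{2-\alpha}$. Regret $\sqrt{T+D}\,(\log T)^{O(1)}$ is achievable with $C=O(\log\log T)$, and it requires $C\ge(1-o(1))\log_3\log T$.*

*Proof.* Sufficiency follows from Theorem 3. For necessity we may assume $C\le\log T$. Theorem 1 then forces $T^{\alpha3^{-C}/2}\le(\log T)^{O(1)}$, so $3^C=\Omega(\log T/\log\log T)$. $\square$

### 5.2. An Adversary That Sees Admissions

Suppose now that $(\ell_t,d_t)$ may depend on the admissions before round $t$, subject to $\sum_td_t\le D$ on every path. Regret means $\max_i\mathbb E\sum_t(\ell_t(i_t)-\ell_t(i))$.

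**Theorem 4.** *Let $\rho\ge2$ be an integer and $D=T\ge4C\rho^{2C+1}$. Every learner with $C$ slots has regret at least $\rho^{C+1}/(40(C+1)^2)$ against some such adversary.*

The proof is in the appendix. Taking the largest admissible $\rho$ shows that regret $\sqrt T(\log T)^{O(1)}$ requires $C=\Omega(\log T/\log\log T)$. Consequently, no argument that remains valid against this adversary can prove Theorem 2.

## 6. Conclusion

For a fixed number of experts, learning without announced delays or preemption needs $\Theta(\log\log T)$ slots to match the unconstrained regret up to polylogarithmic factors. The energy seen by optimistic estimates certifies enough profit to pay for the experiments that were never run.

The result concerns minimax regret under full information. Our action rule is not known to be efficiently computable. The logarithmic factors, the exact base of the exponential in $C$, the capacity needed for growing $K$, and bandit feedback remain open.

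## References

- Azar, Y., Broder, A., Karlin, A., Upfal, E. (1999). Balanced allocations. *SIAM J. Comput.*
- Bubeck, S., Dekel, O., Koren, T., Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Burkholder, D. (1973). Distribution function inequalities for martingales. *Ann. Probab.*
- Cesa-Bianchi, N., Lugosi, G., Stoltz, G. (2005). Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*.
- Chen, Z., Ye, Y., Zhou, Z. (2025). Adaptively robust LLM inference optimization under prediction uncertainty. arXiv:2508.14544.
- Giles, M. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Joulani, P., György, A., Szepesvári, C. (2016). Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. *AAAI*.
- Kapralov, M., Panigrahy, R. (2011). Prediction strategies without loss. *NeurIPS*.
- *One slot for delayed expert feedback: Calibrating requests with duration signals.* arXiv:2612.47656.
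- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Rhee, C., Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
- Russo, D., Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Ryabchenko, A., Attias, I., Roy, D. (2025). Capacity-constrained online learning with delays: Scheduling frameworks and regret trade-offs. arXiv:2503.19856.
- Ryabchenko, A., Attias, I., Roy, D. (2026). Capacity-constrained online convex optimization with delayed feedback. arXiv:2606.11711.
- Weinberger, M., Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*.
- Xiang, A., Yang, Y., Shen, Y. (2026). Beyond peak backlog: Conditional energy and temporal geometry in capacity-constrained delayed bandit optimization. arXiv:2608.16216.

## Appendix: Proofs of Statements

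We use three standard inequalities.

- **Chernoff.** A binomial variable with mean $\mu$ is at least $x\ge6\mu$ with probability at most $2^{-x}$.
- **Pinelis (1994).** Consider a Hilbert-space martingale that starts at zero, has increments of norm at most $b$, and whose increments have conditional second moments summing to at most $V$. Its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2V+2bx/3))$.
- **Burkholder (1973).** For $1<p<\infty$, the square function of a $[0,1]$-valued martingale has $L^p$ norm bounded by a constant depending only on $p$.

### A. Supplementary Materials for Section 4

**Proof of Lemma 1.** Fix a window $w$. For an earlier window $v$, let $o_v$ be the probability that its experiment, if run, still occupies its group at time $s(w)$.

Among the windows of length $L$, bound $o_v$ by one for the window containing $s(w)$ and for its predecessor. Any other window still occupies its group only if it admitted a round with delay greater than $L$. There are at most $D/L$ such rounds, and the experiment admits each with probability at most $3L/(2\sigma^2)$. Summing over lengths gives $\sum_vo_v\le4H$.

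Let $P_j=\max_w\mathbb P(J_w\ge j)$. The event $J_w\ge j+1$ requires group $j$ to be occupied. A window's sampler coins are independent of its group and its lottery, and the delays are fixed. Hence $P_{j+1}\le4H\varphi_jP_j$, and so
$$P_j\le2^{-j}\,T^{-\varepsilon((4/3)^j-1)}.$$
This gives $P_g\le1/T$ and $\sum_{j\le g}P_j\varphi_j^{-3}\le2(8H)^3T^\varepsilon$. $\square$

**Proof of Lemma 2.** Every sampler has $|z_t|\le1/p_v\le\sigma$. Cancellation thus ensures $\max_t\|z^{\le t}\|\le13H^{3/2}\sigma$.

In the experiment on $w$, write
$$\hat y^w=z^--z^+-\nu,\qquad \nu_t=z_t^-c_t^+-z_t^+c_t^-.$$
The $\nu_t$ are martingale differences with $|\nu_t|\le\sigma$ and conditional variance at most $3/p_w$. In the energy norm, Pinelis's inequality applies with $b=\sqrt H\sigma$ and $V=3H\sigma^2$. It shows that $\max_t\|\nu^{\le t}\|\le12H^{3/2}\sigma$ except with probability $2e^{-10H}$.

Call the experiment *regular* if this bound holds and each of its samplers has at most $6Hp_v|v|$ successful coins. Since $p_v|v|\ge1$, the Chernoff bound shows that it is irregular with probability at most $3\cdot2^{-6H}+2e^{-10H}\le T^{-6}$. A regular experiment satisfies
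$$\max_t\|(\hat y^w)^{\le t}\|\le B,\qquad \sum_tz_t^2\le6H\sigma^2\ \text{ for each of its samplers}. \tag{7}$$

Let $\bar c_L(t)=\mathbb Ec_t$ for a sampler on the dyadic interval of length $L$ containing $t$. This does not depend on the experiment to which the sampler belongs. For $t\in w$,
$$\mathbb E\hat y_t^w=\big(\bar c_{|w|/2}(t)-\bar c_{|w|}(t)\big)y_t .$$
Telescoping gives
$$y_t=\bar c_T(t)y_t+\sum_w\mathbb E\hat y_t^w+(1-\bar c_\sigma(t))y_t .$$
Take the first term as $y^{\rm top}$. It is the mean estimate of a sampler on $[T]$, so its norm is at most $B$.

A sampler of length $\sigma$ with at most $6H$ successful coins cannot overflow. The samplers of this length are busy for at most $D/\sigma$ rounds in total expectation. Hence $\sum_t(1-\bar c_\sigma(t))\le\sigma+1$. Finally, by (7), replacing every $\mathbb E\hat y^w$ by $\bar y^w$ causes a total $\ell_1$ error of at most $T\cdot T\sigma\cdot T^{-6}\le1$. $\square$

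**Proof of Lemma 3.** Fix $w$ and drop it from the superscripts. We combine two kinds of bettor.

*A bettor that profits from overflow.* For each sampler, let $\alpha_t=\langle z^{\le t-1},e_t\rangle$ in the energy inner product, and let $\lambda=1/(24H^2\sigma^2)$. Start with wealth $\sigma/T$ and update
$$W_t=W_{t-1}(1+\lambda\alpha_tz_t),$$
freezing the wealth once it is at least $\sigma$.

If $c_t=1$, then $|\alpha_t|\le12H^2\sigma$. Thus $|\lambda\alpha_tz_t|\le1/2$, and the wealth stays positive. Before freezing, the stake $\lambda W_{t-1}\alpha_tc_t$ is observable and has absolute value at most $1/2$. The conditional mean of the wealth increment is this stake times $y_t$.

Suppose the experiment is regular and the sampler overflows in round $t$. Expanding the energy and using (7),
$$\sum_{i\le t}\alpha_iz_i=\frac12\Big(\|z^{\le t}\|^2-H\sum_{i\le t}z_i^2\Big)\ge72H^3\sigma^2-3H^2\sigma^2,$$
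and $\sum_{i\le t}\alpha_i^2z_i^2\le864H^5\sigma^4$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of the unfrozen wealth has grown by at least $3H/2-1/8\ge\ln T$. So $W_t\ge\sigma$.

Use half of each of the three bettors. At most two are active in any round, so their total stake is at most $1/2$. In a regular experiment, their total gain through round $t$ is at least
$$\frac\sigma2\,\chi_t-\frac{3\sigma}{2T}, \tag{8}$$
where $\chi_t$ indicates that some sampler has overflowed by round $t$.

*A bettor that profits from energy.* Let
$$\beta_t=\sum_{i:\,i+d_i<t}\langle e_i,e_t\rangle\,\hat y_i,$$
clipped to absolute value $54H^2\sigma$. At most three samples are pending at any time, so by (7) clipping never occurs in a regular experiment. This bettor's stake and gain are
$$\frac{\beta_t(c_t^--c_t^+)}{252H^4\sigma}\qquad\text{and}\qquad\frac{\beta_t\hat y_t}{252H^4\sigma}.$$
The stake has absolute value at most $1/2$. Let $u_t$ and $G_t$ be the combined stake and gain of both kinds of bettor. Then (a) holds, and $|G_t|\le\sigma$.

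Assume regularity and fix $t$. Put $E=\|\hat y^{\le t}\|$ and $F=\sum_{i\le t}\hat y_i^2$. Expanding $E^2$ gives
$$\sum_{i\le t}\beta_i\hat y_i=\frac{E^2-HF}2-\sum_{i\le t}\hat y_i\sum_{I\ni i}\hat y^{\le t}\big(I\cap(i,i+d_i]\big),$$
where $I$ ranges over dyadic intervals.

Each nonzero $\hat y_i$ comes from exactly one sampler. For a fixed sampler and a fixed length of $I$, the intervals $I\cap(i,i+d_i]$ are disjoint, because the sampler has one slot. Each is a disjoint union of at most $2H$ dyadic intervals. The squares of their sums therefore add up to at most $2HE^2$. By Cauchy–Schwarz, the double sum has absolute value at most
$$H\sqrt{3F}\sqrt{2H}\,E\le E^2/4+6H^3F.$$
Hence $\sum_{i\le t}\beta_i\hat y_i\ge E^2/4-7H^3F$.

Let $V_w$ be the sum of $\hat y_i^2$ over the rounds in which one of the two current samplers is busy. Any other nonzero $\hat y_i$ follows an overflow. By (7), $F\le V_w+18H\sigma^2\chi_t$. The second bettor's gain through round $t$ is thus at least
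$$\frac{E^2}{1008H^4\sigma}-\frac{V_w}\sigma-\frac\sigma2\,\chi_t .$$
Adding (8) removes the last term. So (b) holds with
$$\psi_w=V_w/\sigma+2\sigma/T+(T+3)\sigma\,\mathbf 1\{\text{irregular}\}.$$
The irregular case uses only $|G_t|\le\sigma$ and $B^2/(1008H^4\sigma)\le3\sigma$.

For (c), let $D_w=\sum_{t\in w}d_t$. The sampler on $w$ is busy for at most $p_wD_w$ rounds in expectation. In each such round, $\hat y_t^2$ has conditional mean at most $2/p_w$. For the samplers on the halves, the corresponding bounds are $p_wD_w/2$ and $1/p_w$. Thus $\mathbb EV_w\le5D_w/2$. Since $\sum_wD_w\le H\sigma^2$, part (c) follows. $\square$

**Proof of Lemma 4.** Reveal the coins one window at a time. The value $\pi_w$ is determined by the earlier windows. Given their coins, $Z_w$ and $\hat a_w$ are independent, with means $\pi_w$ and $a_w$. All sums below run over $v\preceq w$ and include the dummy. Define
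$$S_w=\sum a_v,\qquad U_w=\sum(a_v+\hat a_v)\pi_v^{-3},\qquad X=\max_w\frac{U_w}{S_w}\ge1 .$$

The numbers $S_w$ are deterministic and lie in $[B^2,TB^2]$. By Lemma 1, $\mathbb EU_w=O(H^3T^\varepsilon S_w)$. Group the windows into at most $H$ classes according to $\lfloor\log_2(S_w/B^2)\rfloor$. Within a class, $U_w/S_w$ is at most twice its value at the last window of the class. Therefore $\mathbb EX=O(H^4T^\varepsilon)$.

Any random variable $\zeta\in[0,1]$ satisfies $\mathbb Ee^{-\zeta}\le e^{-\mathbb E\zeta/2}$. Hence
$$\exp\Big(B^{-2}\sum\big(\pi_va_v/2-Z_v\hat a_v\big)\Big)$$
is a nonnegative supermartingale with initial value at most one. Let $\mathcal E$ be the positive part of its largest logarithm. The maximal inequality gives $\mathbb P(\mathcal E>x)\le e^{-x}$. Put $Y=2+2\mathcal E$. Since $N_w\ge B^2$, we have $\sum\pi_va_v\le YN_w$ for every $w$.

By Hölder's inequality,
$$S_w\le\Big(\sum\pi_va_v\Big)^{3/4}(XS_w)^{1/4},\qquad\text{so}\qquad S_w\le X^{1/3}YN_w .$$
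A second application gives
$$\sum Z_v\hat a_v\pi_v^{-2}\le N_w^{1/3}(XS_w)^{2/3}\le X^{8/9}YN_w .$$
Thus $\Gamma=2X^{8/9}Y$ works. Finally,
$$\|\Gamma\|_{L^{18/17}}\le2(\mathbb EX)^{8/9}\|Y\|_{L^{18}}=O(H^4T^\varepsilon).\qquad\square$$

**Proof of Lemma 5.** Group the increments $\Delta_w$ by the length of $w$ and the parity of its position. Group the increments $\delta_I$ by the pair $(|w|,|I|)$. This splits $\Lambda_t^2$ into at most $3H^2$ families. Each family consists of squared increments of $m$ over non-overlapping time intervals starting at or after $t$. Burkholder's inequality and the triangle inequality in $L^9$ give $\|\Lambda_1^2\|_{L^9}=O(H^2)$, which is (a).

The inequality $b\ln(b/a)-b+a\ge(\sqrt b-\sqrt a)^2$ implies that, for bounded stopping times $t\le t_1\le t_2\le\cdots$,
$$\mathbb E\Big[\sum_i\big(\sqrt{m_{t_{i+1}}}-\sqrt{m_{t_i}}\big)^2\,\Big|\,\mathcal F_t\Big]\le m_t\ln(1/m_t). \tag{9}$$
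The same holds for $1-m$.

For (b), assume by symmetry that $m_t=r_t$, and let $m^*=\max_{i\ge t}m_i$. Integrating the maximal inequality gives $\mathbb E[m^*\mid\mathcal F_t]\le r_t\ln(e/r_t)$. Also, $(b-a)^2\le4m^*(\sqrt b-\sqrt a)^2$ for $0\le a,b\le m^*$. Cauchy–Schwarz and (9), applied to every family, yield
$$\mathbb E[\Lambda_t\mid\mathcal F_t]\le2\sqrt3\,H\,r_t\ln(e/r_t)\le4H^2(r_t+1/T).$$

For (c), note that $\sqrt r=\min\{\sqrt m,\sqrt{1-m}\}$. By (9), the squared increments of $\sqrt r$ along increasing stopping times have expected sum at most $\ln2<1$. If $0\le a<b/2$, then $b\le12(\sqrt b-\sqrt a)^2$. Apply this to the intervals $[s(w),\tau_w]$, which form at most $H$ non-overlapping families, and to the intervals $[s(w),f(w)]$, which form at most $2H$. We obtain
$$\mathbb E\sum_wr_{s(w)}\mathbf 1\{\tau_w\in w\}\le12H,\qquad \mathbb E\sum_wr_{f(w)}\mathbf 1\{r_{f(w)}>2r_{s(w)}\}\le24H.$$
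Now multiply the inequality
$$r_{f(w)}\le2r_{s(w)}\mathbf 1\{\tau_w\notin w\}+2r_{s(w)}\mathbf 1\{\tau_w\in w\}+r_{f(w)}\mathbf 1\{r_{f(w)}>2r_{s(w)}\}$$
by $Z_w\hat a_w\le B^2$, sum over $w$, and take expectations. $\square$

### B. Supplementary Materials for Section 5

**Proof of Theorem 4.** For $0\le c\le C$, let
$$R=\rho^{C+1},\qquad L_c=R\rho^{C-c},\qquad q_c=(R/L_c)^2.$$
The adversary proceeds through stages $0,\dots,C$, initially with fair bits.

In stage $c<C$, each round is independently a blocker with probability $q_c$. Blockers have delay $2L_{c+1}$, and all other rounds have delay zero. Stage $c+1$ begins immediately after the learner admits a blocker. The adversary halts, and uses zero losses and delays afterwards, in either of two cases: the stage completes $L_c$ rounds without such an admission, or a blocker would exceed the delay budget.

The stages together last at most $2L_0\le T$ rounds. An admitted blocker outlasts all later stages, so nothing can be admitted in stage $C$. In every stage $c$, the expected number of admissions is at most $1/q_c$.

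The expected total delay of the blockers drawn is at most
$$\sum_{c<C}2q_cL_cL_{c+1}=2C\rho^{2C+1}\le T/2.$$
By Markov's inequality, the budget causes the halt with probability at most $1/2$. Hence some stage $c$ runs its full length with probability at least $\pi=1/(2(C+1))$. Some expert is played at least $\pi L_c/2$ times in that stage in expectation.

Bias stage $c$ against this expert by $\Delta=\pi\sqrt{q_c}/5$. By the testing fact, with the blocker positions included in the history, the expert is still played at least $\pi L_c/4$ times in expectation. The regret is therefore at least
$$2\Delta\cdot\frac{\pi L_c}4=\frac{\pi^2R}{10}=\frac{\rho^{C+1}}{40(C+1)^2}.\qquad\square$$
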